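\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharpness Sets the Price of Gradient Compression: Near-Tight Bit Bounds for Convex Federated Learning with Logarithmically Many Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work links gradient compression in federated learning to sharp loss landscapes, and compensates with synthetic data distilled from the model trajectory. We determine how much any remedy can achieve for convex losses, in the worst case over heterogeneous clients. We allow arbitrary randomized protocols and count only uplink bits. Suppose that the losses have dimension $d$ and curvature at most $\lambda$, and that a minimizer lies in the unit ball. For a suitable $N=\Theta(\log d)$ clients and $\lambda/\varepsilon\gtrsim\log^3d$, reaching excess loss $\varepsilon$ takes $d\min\{\sqrt{\lambda/\varepsilon},d\}$ bits, up to logarithmic factors. Thus least squares needs nearly $d^2$ bits at inverse-polynomial accuracy, although a solution can be written in $O(d\log d)$ bits. For fixed even $N\ge6$ we obtain $\Omega(d^{2-4/N})$. We also prove a dimension-free law for convex Lipschitz losses. If the good models have Gaussian volume $e^{-k}$, then $\Theta(\log k)$ heterogeneous clients need $\tilde\Theta(k^2)$ bits to reach accuracy $k^{-2}$, while identical clients need only $\tilde O(k)$. The proof converts any protocol into a short sequence of nearly random matrix--vector queries. It does not cover two clients.
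\end{abstract}

\section{Introduction}
\noindent In federated learning (FL), $N$ clients minimize the average of their losses, and the bits they upload are often the main cost. Gu et al.~\cite{gu} report that compressing the uploads leads to sharper landscapes, especially for heterogeneous clients. They argue that a flat landscape tolerates compression error. They then guide sharpness-aware minimization (SAM)~\cite{foret} with a synthetic dataset, which the server distills from past global models without requesting further uploads.

Two questions lie behind this proposal. How many bits does a landscape of a given sharpness require? Can a server that reprocesses the trajectory manage with fewer?

Existing lower bounds do not settle either question, even for least squares. Those that grow with the curvature restrict the algorithm, usually to linear combinations of local gradients, and a server that distills data violates this restriction. For unrestricted protocols, Tsitsiklis and Luo~\cite{tl} proved a lower bound of order $d\log(1/\varepsilon)$ and an upper bound quadratic in $d$. We close this gap, up to logarithms, for logarithmically many clients. Table~\ref{tab} summarizes the results. Our contributions are the following.

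\begin{itemize}
\item We prove a nearly quadratic communication lower bound for solving a linear system to inverse-polynomial accuracy, with logarithmically many clients (Theorem~\ref{thm:main}). Messages, rounds and computation are unrestricted.
\item We deduce the worst-case number of bits as a function of the curvature (Theorem~\ref{thm:smooth}). In the range of that theorem, no compressor or synthetic dataset improves on rounded accelerated gradients or cutting planes by more than logarithmic factors.
\item We show that the volume of a convex basin controls communication independently of the dimension (Theorem~\ref{thm:volume}). A basin of Gaussian volume $e^{-k}$ costs about $k$ bits to describe, but can cost heterogeneous clients about $k^2$ bits to find.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Total bits for convex losses and logarithmically many clients, omitting logarithmic factors. Here $\kappa=\lambda/\varepsilon$. The earlier bounds follow from~\cite{tl,ka}.}
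\label{tab}
\begin{tabular}{lcc}
\toprule
Class & Earlier lower bound & Tight bound\\
\midrule
Curvature $\lambda$ & $d$ & $d\min\{\sqrt\kappa,d\}$\\
Volume $e^{-k}$, $\varepsilon=k^{-2}$ & $k$ & $k^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\noindent\textbf{Communication lower bounds.} At inverse-polynomial accuracy, the published bounds that we know for unrestricted interaction are nearly linear in $d$ per client~\cite{tl,ka}. Quadratic bounds are known for exact solutions of linear systems~\cite{vww}, for algebraic messages~\cite{lt}, and for one round or one pass~\cite{as,dks}. Bounds that depend on curvature hold for algorithms with a span restriction~\cite{as,hhy}, and in the matrix--vector query model~\cite{bhsw}. None of these covers interactive messages that are arbitrary functions of a client's data, at the accuracy considered here.

\noindent\textbf{Flatness and compression.} The view of a flat minimum as one with a short description goes back to~\cite{hs}. Training in a random subspace was studied in~\cite{li} and used for federated compression in~\cite{mw}. Larsen et al.~\cite{larsen} explain its threshold through Gordon's theorem~\cite{gordon}. Our upper bounds combine these ideas with the cutting-plane protocol of~\cite{tl} and with inexact acceleration~\cite{dgn}. The lower bound is the main new result.

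\noindent\textbf{From protocols to queries.} Restoring randomness by revealing predictable parts of the input is the idea behind query-to-communication lifting~\cite{gpw}. A related cleanup is combined with martingales in Gaussian space in~\cite{gstw}. Products of group elements serve as a source of mixing in~\cite{gv}. We adapt these ideas to queries in arbitrary directions, where the answers are random only in a weak sense.

\section{Preliminaries}
\subsection{Communication-Limited Federated Learning}
\noindent Client $i$ holds $F_i:\R^d\to\R$, and $F=\frac1N\sum_iF_i$. A \emph{$B$-bit protocol} proceeds one bit at a time. The previous bits and the public randomness determine which client speaks. That client sends a Borel function of its input, the previous bits, and its public and private randomness. Everyone sees every bit. After at most $B$ bits, the server outputs $\hat w$ as a function of the bits and its randomness.

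Downlink traffic and computation are therefore free. The model includes local steps, client sampling, quantization, sparsification, error feedback, SAM, and synthetic data computed from the trajectory.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Two Measures of Sharpness}
The first measure is a bound $\lambda$ on the largest Hessian eigenvalue, the quantity reported in~\cite{gu}. The second is the volume of the good models. For a loss level $\tau$, let
\[
k(F,\tau)=-\log\Pb\big(F(w)\le\tau\big),\qquad w\sim\mathcal N(0,I_d/d).
\]
A small value means that a random initialization is relatively likely to be good. This quantity can be far smaller than $d$.

\section{Proposed Protocol and Hard Instance}
\subsection{Cutting Planes in a Random Subspace}\label{sec:alg}
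\noindent For convex $1$-Lipschitz losses with $k(F,\tau)\le k$, the protocol is as follows.
\begin{enumerate}
\item Set $m=\lceil8k\rceil+200$ and draw a public $d\times m$ standard Gaussian matrix $\Gamma$. Define $G_i(v)=F_i(\Gamma v/\sqrt d)$. Start with the unit ball of $\R^m$ as the search region.
\item At the centroid $v$ of the region, each client uploads $G_i(v)-G_i(0)$ and a subgradient, each with error at most $\varepsilon/8$.
\item Let $\tilde g$ be the average uploaded subgradient. Discard all $v'$ with $\tilde g^\top(v'-v)>0$ and repeat Step 2. Stop if $\tilde g=0$, or after $Cm\log(m/\varepsilon)$ rounds.
\item Output $\Gamma v/\sqrt d$ for the centroid with the smallest average reported value.
\end{enumerate}

\subsection{A Cycle of Rotations}\label{sec:hard}
Let client $j$ hold an independent Haar-distributed unitary matrix $U_j$ on $\Cx^n$. Fix a unit vector $b$ and a number $L\ge2$, and put
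\[
P=U_N\cdots U_1,\qquad t=1-1/L .
\]
The task is to solve $(I-tP)x=b$ approximately. Passing a vector around the cycle about $L$ times does this with $\tilde O(NnL)$ bits.

We show that little can be saved. A client needs many bits to make the image of even one vector predictable. Whenever this happens, we reveal that vector's path through all the matrices. On the remaining directions, each matrix is only weakly predictable, so their product has almost the first two moments of a random rotation. The revealed paths therefore act like matrix--vector queries, and order $L$ such queries are necessary.

Revealing a path can itself make other vectors predictable. We handle this by splitting the clients into two halves. Vectors selected by one half are passed through the other half while that half is still random.

\section{Communication Analysis}
\noindent We consider two classes of losses. All proofs are in the Appendix.

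\begin{Assumption}[Bounded curvature]\label{as:smooth}
Each $F_i$ is convex, has a $\lambda$-Lipschitz gradient, and satisfies $\|\nabla F_i(0)\|\le\lambda$. The average $F$ has a minimizer in the unit ball.
\end{Assumption}

\begin{Assumption}[Large basin]\label{as:volume}
Each $F_i$ is convex and $1$-Lipschitz, and $k(F,\tau)\le k$.
\end{Assumption}

Let $B_{\rm cur}(d,N,\kappa)$ be the least budget that guarantees $F(\hat w)\le\min F+\lambda/\kappa$ under Assumption~\ref{as:smooth}. Let $B_{\rm vol}(k,N,\varepsilon)$ be the least budget that guarantees $F(\hat w)\le\tau+\varepsilon$ under Assumption~\ref{as:volume}, for every $d$ and $\tau$. In both cases the protocol must succeed with probability at least $2/3$ on every instance.

\begin{theorem}\label{thm:main}
Let $N\ge6$ be even and $C\le L\le n$. On the instance of Section~\ref{sec:hard}, every protocol with at most
\[
c\,n^{1-4/N}L
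\]
bits outputs a vector $\hat x$ that satisfies
\[
\|(I-tP)\hat x-b\|^2\ge\frac1{8L}
\]
with probability at least $0.9$.
\end{theorem}

\begin{theorem}\label{thm:smooth}
Let $d\ge C$ and $\kappa\ge2$.

\noindent(a) For every $N$,
\[
B_{\rm cur}\le CNd\min\{\sqrt\kappa,\,d\log\kappa\}\log(d\kappa).
\]
(b) If $N\ge C\log d$ and $\kappa\ge C\log^3d$, then
\[
B_{\rm cur}\ge c\min\left\{\frac{d\sqrt\kappa}{\log^{5/2}d},\ \frac{d^2}{\log^2d}\right\}.
\]
(c) For fixed even $N\ge6$ and all sufficiently large $d,\kappa$,
\[
B_{\rm cur}\ge c_N\,d^{1-4/N}\min\{\sqrt\kappa,d\},
\]
where $c_N>0$. Both lower bounds hold for least-squares losses with a common zero.
\end{theorem}

\begin{theorem}\label{thm:volume}
Let $k\ge C$ and $0<\varepsilon\le1/2$.

\noindent(a) For every $N$, $B_{\rm vol}\le CNk^2\log^2(k/\varepsilon)$.

\noindent(b) If all clients have the same loss, then $Ck\log(k/\varepsilon)$ bits suffice.

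\noindent(c) If $N\ge C\log k$ and $\varepsilon\le k^{-2}$, then $B_{\rm vol}\ge ck^2/\log^4k$.
\end{theorem}

\begin{Remark}[The price of sharpness]
Take $N=\lceil C\log d\rceil$ and omit logarithmic factors. For budgets between $d$ and $d^2$, Theorem~\ref{thm:smooth} shows that the optimal worst-case excess loss is $\lambda(d/B)^2$.
\end{Remark}

\begin{Remark}[Synthetic data]
Suppose that the server builds a differentiable surrogate loss whose gradient is within $\zeta$ of $\nabla F$ on the unit ball. Under Assumption~\ref{as:smooth}, its minimizer on that ball has excess loss at most $2\zeta$, by first-order optimality and convexity of $F$. Building such a surrogate therefore requires the budget of Theorem~\ref{thm:smooth} with $\kappa=\lambda/(2\zeta)$, whatever distillation method is used.
\end{Remark}

\begin{Remark}[Test loss]
Each hard loss is a sum of squared linear equations. It is thus the population loss of a regression problem whose examples are uniformly sampled, rescaled equations. A client that knows its loss can simulate any number of examples. The lower bound consequently applies to the test loss at every sample size, whereas pooling enough uncompressed examples gives zero test loss. This concerns the test loss itself, rather than its gap from the training loss.
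\end{Remark}

\section{Conclusion}
\noindent For convex FL with logarithmically many heterogeneous clients, we determined the worst-case communication cost of sharpness up to logarithmic factors, both for curvature and for basin volume. The lower bounds apply to every protocol. They do not exclude practical gains from SAM or synthetic data on particular tasks. They also leave open the two-client problem of~\cite{tl} and the optimal dependence on a large number of clients.

\appendices
\section{Proof of the Main Lower Bound}
\subsection{Technical Preliminaries}
\noindent Throughout this appendix, $n$ exceeds a sufficiently large absolute constant. We use two standard facts.

\emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

\emph{Concentration on the sphere}~\cite{ledoux}. There is an absolute $c_0\in(0,1]$ with the following property. If $w$ is a uniform unit vector in a complex space of dimension at least $n/2$, then for every linear map $A$ and $\alpha>0$,
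\begin{equation}\label{eq:levy}
\Pb\big(\|Aw\|>\sqrt{2/n}\,\|A\|_F+\alpha\|A\|\big)\le2e^{-2c_0\alpha^2n}.
\end{equation}

\noindent\textbf{Additional notation.} Put
\[
s=N/2,\qquad a=\tfrac18n^{-1/s},\qquad h=c_0a^2n=\tfrac{c_0}{64}n^{1-4/N}.
\]
Since $s\ge3$, we have $4/n\le a^2$ and $3e^{-h}\le a^2$, uniformly in $N$.

Let $E,E'\subseteq\Cx^n$ have the same dimension, at least $n/2$. The unitary maps $E\to E'$ carry a Haar probability measure $\nu$. Suppose that $U$ has law $\nu$ conditioned on a set $X$ of positive measure. For a unit $x\in E$, the image $w=Ux$ has density
\begin{equation}\label{eq:density}
p_x(w)=\frac{\nu(X\mid Ux=w)}{\nu(X)}
\end{equation}
relative to the uniform law on the sphere of $E'$. The same holds for $U^*x$ with $x\in E'$.

Fix a dense sequence in $\Cx^n$. Its normalized nonzero projections onto $E$ are the \emph{probes} for $U$, and those onto $E'$ are the probes for $U^*$. We call $U$ \emph{spread} if, for every probe $x$ of either kind, the image $w$ satisfies
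\begin{equation}\label{eq:spread}
\Pb\big(p_x(w)>e^h\big)\le e^{-n}.
\end{equation}
A Haar map is spread, and the adjoint of a spread map is spread.

\begin{Lemma}\label{lem:mix}
Let $H$ be a composition of $s$ independent spread maps.
\begin{enumerate}
\item[(i)] $\|\E H\|\le1/n$.
\item[(ii)] $\E|y^*Hx|^2\le6\|x\|^2\|y\|^2/n$ for fixed $x,y$.
\item[(iii)] Let $V$ be a fixed subspace of the domain, of dimension $r\le cn$. Let $S$ be fixed, with $\|S\|\le1$ and rank at most $r$. Then $\Pb(\|SH|_V\|>1/2)\le e^{-cn}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $U$ be spread and $a\le\alpha\le1$. For each probe $x$, (\ref{eq:levy}) and (\ref{eq:spread}) give
\begin{equation}\label{eq:tail}
\Pb\big(\|AUx\|>\sqrt{2/n}\,\|A\|_F+\alpha\|A\|\big)\le3e^{-c_0\alpha^2n}.
\end{equation}
Fatou's lemma extends this to every unit $x$ in the domain. Taking $\alpha=a$ yields
\begin{equation}\label{eq:second}
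\E\|AUx\|^2\le4\|A\|_F^2/n+3a^2\|A\|^2.
\end{equation}
Both bounds also hold for $U^*$.

Take $A=y^*$ with $\|y\|=1$ in (\ref{eq:second}). This gives $\|\E U\|\le2a$. By independence, $\|\E H\|\le(2a)^s\le1/n$, proving (i).

For (ii), let $x_j$ be the image of a unit vector $x$ after $j$ factors, and put $\rho_j=\E x_jx_j^*$. This matrix has trace one. The next factor $U$ is independent of $x_j$, so
\[
y^*\rho_{j+1}y=\E\|\rho_j^{1/2}U^*y\|^2 .
\]
Thus (\ref{eq:second}) gives $\|\rho_{j+1}\|\le4/n+3a^2\|\rho_j\|$. Iterating,
\[
\|\rho_s\|\le(3a^2)^s+\frac{4}{n(1-3a^2)}\le\frac6n .
\]

For (iii), take a $1/2$-net of the unit sphere of $V$ with at most $25^r$ points. Condition on the first $s-1$ factors and apply (\ref{eq:tail}) to the last, with $A=S$ and $\alpha=1/8$. If $r\le n/128$, all net points $v$ satisfy $\|SHv\|\le1/4$, except with probability $3\cdot25^re^{-c_0n/64}$. The operator norm is at most twice the maximum over the net.
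\end{proof}

\subsection{Converting a Protocol into Queries}
Fix all random coins of the protocol. We describe an observer who sees the transcript and reveals further information about the inputs. The observer does not affect the protocol. Let $T=\lfloor c_1L\rfloor$, where the small absolute constant $c_1$ is chosen at the end.

View $U_j$ as a layer from interface $j-1$ to interface $j$, where each interface is a copy of $\Cx^n$. The two halves are
\[
H_1=U_s\cdots U_1,\qquad H_2=U_N\cdots U_{s+1}.
\]
A \emph{path} in a half is a sequence of unit vectors, one at each of its interfaces, such that each layer maps one vector to the next. For each half, the observer keeps a list of mutually orthogonal paths, initially empty. Let $\K_\ell$ be the span of the paths of half $\ell$ at the shared interface $s$.

The \emph{free part} of a layer is its restriction to the orthogonal complement of the paths listed in its half. To \emph{trace} a unit vector orthogonal to those paths, the observer reveals its images and preimages through that half, one layer at a time, and lists the resulting path.

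Every observation below is a function of a single layer, chosen using previous observations. By induction, the layers are conditionally independent given the history. Moreover, layer $j$ has a Haar law $\nu_j$, on the maps consistent with its revealed vectors, conditioned on a set $X_j$. Almost surely $\nu_j(X_j)>0$. A half is \emph{clean} if all its free parts are spread under these conditional laws.

\smallskip
\noindent\textbf{Clean$(\ell)$.} While half $\ell$ is not clean, choose the first layer and probe that violate (\ref{eq:spread}), in a fixed enumeration. Test whether the image $w$ has $p_x(w)>e^h$. If not, record only that answer. Otherwise call the test a \emph{success}, reveal $w$, and finish tracing the probe through half $\ell$.

\smallskip
\noindent\textbf{Settle$(\ell)$.} Let $\ell'$ be the other half. Run Clean$(\ell)$, and return if $\K_\ell=\K_{\ell'}$. Otherwise trace an orthonormal basis of
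\[
V=\K_\ell\cap\K_{\ell'}^\perp
\]
through half $\ell'$, and then run Settle$(\ell')$. We call the tracing of $V$ a \emph{block query}.

\smallskip
After each protocol bit, the observer runs Settle on the speaker's half. At the end, it takes the component of $\hat x$ orthogonal to the listed paths at interface $0$. If this component is nonzero, it normalizes it, traces it through half $1$, and runs Settle$(1)$. The observer \emph{aborts} immediately if a $T$-th success occurs.

We record three properties. First, each call to Settle$(\ell)$ starts with half $\ell'$ clean and $\K_{\ell'}\subseteq\K_\ell$. Each call that returns leaves both halves clean and $\K_1=\K_2$. This follows by induction, because an observation in one half does not change the law of the other. In particular, \emph{every block query passes through a half that is clean when the query begins}.

Second, $\max_\ell\dim\K_\ell$ grows only through a success or the final step, and then by at most one. Both lists therefore have at most $T\le n/2$ paths.

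Third, every test succeeds with conditional probability greater than $e^{-n}$. The procedure therefore terminates almost surely. Its choices are measurable because there are countably many probes.

\begin{Lemma}\label{lem:count}
If the protocol uses $B\le hT/4$ bits, the observer aborts with probability at most $e^{-hT/8}$.
\end{Lemma}

\begin{proof}
Let $D=-\sum_j\log\nu_j(X_j)\ge0$. Let $Y$ count the successes and $B'$ the bits sent so far. We claim that
\[
Z=2^{-B'/2}\exp(D/2+hY/4)
\]
is a supermartingale. There are three kinds of steps.

A bit with conditional probabilities $p$ and $1-p$ multiplies $Z$, in expectation, by $(\sqrt p+\sqrt{1-p})/\sqrt2\le1$.

Revealing an image $w$ multiplies $Z$ by $p_x(w)^{-1/2}$, by (\ref{eq:density}). The expected multiplier is $\int\sqrt{p_x}\le1$.

Finally, consider a test with success probability $p$, including the reveal of $w$ on success. A success multiplies $Z$ by $p_x(w)^{-1/2}e^{h/4}\le e^{-h/4}\le1/2$. A failure multiplies it by $(1-p)^{-1/2}$. The expected multiplier is at most $p/2+\sqrt{1-p}\le1$.

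Initially $Z=1$. At an abort, $Z\ge2^{-B/2}e^{hT/4}\ge e^{hT/8}$. Ville's inequality finishes the proof.
\end{proof}

\subsection{The Effect of One Query}
Write $Q_V$ for the orthogonal projection onto $V$. The known part of $P$ is the partial isometry
\[
M=H_2\,Q_{\K_1\cap\K_2}\,H_1 .
\]
It starts at zero and changes only at block queries. Define
\begin{gather*}
R=(I-tM)^{-1},\qquad \varphi(u)=\re(u^*Ru),\\
\Pi=I-M^*M,\qquad \Pi'=I-MM^*.
\end{gather*}
Then $\|R\|\le L$, and $\Pi,\Pi'$ are orthogonal projections. Taking squared norms in $Rv-v=tMRv$ gives, for every $v$,
\begin{equation}\label{eq:energy}
(1-t^2)\|Rv\|^2+t^2\|\Pi Rv\|^2=2\varphi(v)-\|v\|^2 .
\end{equation}
The same identity holds with $(R^*,\Pi')$ in place of $(R,\Pi)$. Since $t\ge1/2$, every unit vector $v$ satisfies
\begin{equation}\label{eq:leak}
\varphi(v)\ge\tfrac12,\qquad \|\Pi Rv\|^2,\ \|\Pi'R^*v\|^2\le8\varphi(v).
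\end{equation}
If $v$ lies in the range of $\Pi'$, then $v^*M=0$, so $\varphi(v)=\|v\|^2$. Hence (\ref{eq:energy}) also gives
\begin{equation}\label{eq:contract}
\|t\,\Pi R\Pi'\|\le1 .
\end{equation}
This is the classical bound for the characteristic function of a contraction~\cite{nf}. It keeps the next estimate independent of $L$.

\begin{Lemma}\label{lem:step}
Suppose that a block query of dimension $r\ge1$ changes $R$ to $R'$. Condition on the history before the query. For unit vectors $u,v$, the increment $\Delta=u^*(R'-R)v$ satisfies
\[
|\E\Delta|\le\frac{Cr}n\sqrt{\varphi(u)\varphi(v)},\qquad
\E|\Delta|^2\le\frac{Cr}n\varphi(u)\varphi(v).
\]
\end{Lemma}

\begin{proof}
Suppose that the query passes through half $2$. The other case follows by taking adjoints.

Let $H$ be the restriction of $H_2$ to $\K_2^\perp$, and put $H_V=H|_V$. Lemma~\ref{lem:mix} applies to $H$, whose range is that of $\Pi'$. The map $J=Q_VH_1$ is already known and satisfies $J=J\Pi$. The query changes $M$ to $M+H_VJ$. Put
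\[
S=tJR\Pi',\qquad x=JRv\in V,\qquad y=\Pi'R^*u .
\]
These are determined by the history. By (\ref{eq:contract}), $\|S\|\le1$, and $S$ has rank at most $r$. By (\ref{eq:leak}),
\begin{equation}\label{eq:xy}
\|x\|\|y\|\le8\sqrt{\varphi(u)\varphi(v)} .
\end{equation}

Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1=t\,y^*Hx$. Lemma~\ref{lem:mix}(i) and (ii) give
\[
|\E\Delta_1|\le\|x\|\|y\|/n,\qquad \E|\Delta_1|^2\le6\|x\|^2\|y\|^2/n .
\]
Let $\mathcal G$ be the event $\|SH_V\|\le1/2$. On $\mathcal G$, the Woodbury identity gives $\Delta=t\,y^*H_V(I-SH_V)^{-1}x$. Therefore
\begin{align*}
|\Delta_2|&=t\,|y^*H_V(I-SH_V)^{-1}SHx|\\
&\le2\|H_V^*y\|\,\|SHx\| .
\end{align*}
Sum Lemma~\ref{lem:mix}(ii) over an orthonormal basis of $V$, and separately over the singular directions of $S$. This yields
\[
\E\|H_V^*y\|^2\le\frac{6r}n\|y\|^2,\qquad \E\|SHx\|^2\le\frac{6r}n\|x\|^2 .
\]
Using Cauchy--Schwarz for the first moment, and $\|H_V^*y\|\le\|y\|$ for the second, we get
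\begin{align*}
\E[|\Delta_2|\mathbf 1_{\mathcal G}]&\le12r\|x\|\|y\|/n,\\
\E[|\Delta_2|^2\mathbf 1_{\mathcal G}]&\le24r\|x\|^2\|y\|^2/n .
\end{align*}
Since $r\le c_1n$, Lemma~\ref{lem:mix}(iii) gives $\Pb(\mathcal G^c)\le e^{-cn}$. We always have $|\Delta_2|\le2n+\|x\|\|y\|$. As $\varphi(u),\varphi(v)\ge1/2$, the contribution of $\mathcal G^c$ is within the claimed bounds. Now apply (\ref{eq:xy}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Index the block queries by $i=1,\dots,T$, padding with empty queries after the observer stops. Let $\mathcal F_i$ be the history just before query $i$. Its dimension $r_i$ is $\mathcal F_i$-measurable, and $\sum_ir_i\le T$.

Apply Lemma~\ref{lem:step} with $u=v$. For each fixed unit $u$, the process
\[
\varphi(u)\exp(-C\operatorname{rank}(M)/n)
\]
is a nonnegative supermartingale started at $1$. The same is true with $\varphi(u)$ replaced by its average $\bar\varphi$ over the standard basis. For small $c_1$ we have $e^{CT/n}\le2$. By Ville's inequality, with probability at least $0.98$, neither $\varphi(b)$ nor $\bar\varphi$ ever reaches $200$. Stop the process after the first query at which either does.

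Let $\xi_i$ be the increment of the vector $Rb$ in the stopped process. Apply Lemma~\ref{lem:step} with $v=b$ and with $u$ ranging over the standard basis. Summing over $u$ gives
\[
\|\E[\xi_i\mid\mathcal F_i]\|\le Cr_i/\sqrt n,\qquad
\E[\|\xi_i\|^2\mid\mathcal F_i]\le Cr_i .
\]
Separate the conditional means from the orthogonal martingale differences. Then
\[
\E\Big\|\sum_i\xi_i\Big\|^2\le CT+CT^2/n\le CT .
\]
The increments of $\sqrt n\,\varphi(b)$ obey the same two conditional bounds. At the end of the stopped process, therefore,
\[
\E\|Rb-b\|^2\le Cc_1L,\qquad \E(\varphi(b)-1)^2\le Cc_1 .
\]
Choose $c_1$ small, and then require $L$ to exceed a large constant. By Markov's inequality, with probability at least $0.95$ the unstopped process ends with
\begin{equation}\label{eq:end}
\|Rb\|^2\le L/8,\qquad \varphi(b)\ge3/4 .
\end{equation}
For small $c$, the budget in the theorem is at most $hT/4$. By Lemma~\ref{lem:count}, with probability at least $0.9$ both (\ref{eq:end}) holds and the observer does not abort. Work on this event.

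Since $1-t^2\le2/L$, (\ref{eq:energy}) and (\ref{eq:end}) imply $t^2\|\Pi Rb\|^2\ge1/4$. The observer's final step ensures that $\Pi\hat x=0$ and $M\hat x=P\hat x$. Let $e=b-(I-tP)\hat x$. Then $Rb=\hat x+Re$, so $\Pi Rb=\Pi Re$. Applying (\ref{eq:energy}) to $e$ gives
\[
\tfrac14\le t^2\|\Pi Re\|^2\le2\varphi(e)\le2L\|e\|^2 .
\]
This proves the theorem for fixed coins. Averaging over the coins completes the proof. \hfill$\Box$

\section{Proofs of the Sharpness Laws}
\subsection{Embedding the Hard Instance}
\noindent Take the instance of Section~\ref{sec:hard} with an even number $N_0\ge6$ of layers. Let $w=(w_0,\dots,w_{N_0-1})\in(\Cx^n)^{N_0}$, which has real dimension $2N_0n$. Put $\beta=(10N_0L)^{-1/2}$ and define
\begin{align*}
e_j(w)&=w_j-U_jw_{j-1}\qquad(1\le j<N_0),\\
e_{N_0}(w)&=w_0-tU_{N_0}w_{N_0-1}-\beta b .
\end{align*}
Each $e_j$ depends only on $U_j$, and its linear part has norm at most $\sqrt2$.

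Telescoping gives $\|(I-tP)w_0-\beta b\|\le\sum_j\|e_j(w)\|$. Apply Theorem~\ref{thm:main} to $\hat x=\hat w_0/\beta$. With at most $cn^{1-4/N_0}L$ bits, with probability at least $0.9$,
\begin{equation}\label{eq:res}
\sum_j\|e_j(\hat w)\|\ge\frac1{L\sqrt{80N_0}} .
\end{equation}

The maps $e_j$ have a common zero $w^\star$. The law of $P$ is invariant under multiplication by a complex phase, so the cross terms in the Neumann series have mean zero. Hence
\[
\E\|w^\star\|^2=N_0\beta^2\sum_{i\ge0}t^{2i}\le N_0\beta^2L=0.1 ,
\]
and $\|w^\star\|\le1$ with probability at least $0.9$. A protocol that succeeds with probability $2/3$ whenever $\|w^\star\|\le1$ has overall success probability at least $0.6$. On other inputs we cut it off at its budget. It thus suffices to choose losses that satisfy the relevant assumption when $\|w^\star\|\le1$, and for which (\ref{eq:res}) implies failure.

For $N\ge N_0$ clients, give each of $N_0$ losses $f_j$ to $\lfloor N/N_0\rfloor$ clients, and give the rest zero loss. Then $F=\theta\sum_jf_j$ with $1/(2N_0)\le\theta\le1/N_0$. One party can simulate all clients with the same loss, so (\ref{eq:res}) still applies.

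\subsection{Rounded Cutting Planes}
The following is the argument of~\cite{tl}, included for completeness.

\begin{Lemma}\label{lem:cut}
Let $G_i$ be convex, with subgradients of norm at most $\Lambda\ge2\varepsilon$ on the unit ball of $\R^m$. Steps 2 and 3 of Section~\ref{sec:alg}, run for $Cm\log(\Lambda/\varepsilon)$ rounds, identify a centroid that is $\varepsilon$-optimal on this ball for $G=\frac1N\sum_iG_i$. Each round uses at most $CNm\log(m\Lambda/\varepsilon)$ bits.
\end{Lemma}

\begin{proof}
Coordinatewise rounding gives the bit count. Every point $v'$ discarded at a centroid $v$ satisfies $G(v')\ge G(v)-\varepsilon/4$. If $\tilde g=0$, this holds throughout the ball.

Shrink the ball toward a minimizer by the factor $\varepsilon/(8\Lambda)$. All points of the smaller ball are $\varepsilon/4$-optimal. A cut through the centroid retains at most a fraction $1-1/e$ of the volume~\cite{grunbaum}. Within the stated number of rounds, either $\tilde g=0$ or a point of the smaller ball is discarded. Some centroid is therefore $\varepsilon/2$-optimal. Selection by reported values loses at most $\varepsilon/4$.
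\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
(a) On the unit ball, all local gradients have norm at most $2\lambda$. Lemma~\ref{lem:cut} with $\varepsilon=\lambda/\kappa$ gives the second term of the minimum.

For a convex $\lambda$-smooth function on the unit ball, $q$ steps of the fast gradient method with gradient errors at most $\zeta$ give excess loss at most $C(\lambda/q^2+q\zeta)$~\cite{dgn}. Take $q=\lceil C\sqrt\kappa\rceil$ and $\zeta=c\lambda/(q\kappa)$. Each rounded gradient uses $Cd\log(d\kappa)$ bits, which gives the first term.

(b), (c) Let $n=\lfloor d/(2N_0)\rfloor$, leave any extra coordinates unused, and set $f_j=\frac\lambda4\|e_j\|^2$. Assumption~\ref{as:smooth} holds when $\|w^\star\|\le1$, and $\min F=0$. By Cauchy--Schwarz, (\ref{eq:res}) implies
\[
F(\hat w)\ge\frac{\lambda}{640N_0^3L^2}.
\]
This exceeds $\lambda/\kappa$ for $L=\min\{n,\sqrt{\kappa/(700N_0^3)}\}$. Hence $B_{\rm cur}\ge cn^{1-4/N_0}L$ whenever $L\ge C$. For (b), take $N_0=2\lceil\log_2d\rceil$, so that $n^{4/N_0}\le4$. For (c), take $N_0=N$. In both cases the hypotheses ensure $L\ge C$. \hfill$\Box$

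\subsection{Proof of Theorem~\ref{thm:volume}}
(a) Let $g\in\R^d$ and $g'\in\R^m$ be independent standard Gaussian vectors. Intersect $\sqrt d\,\{F\le\tau\}$ with a large ball to obtain a compact convex set $A$ with $\Pb(g\in A)\ge e^{-k}/2$. Let $\psi(u)=\max_{z\in A}u^\top z$.

If the image of the unit ball under $\Gamma$ misses $A$, separation gives a unit $u$ with $\|\Gamma^\top u\|+\psi(u)<0$. Gordon's min--max comparison~\cite{gordon}, in the form given in~\cite{toh}, states that for continuous $\psi$,
\begin{multline*}
\Pb\Big(\min_{\|u\|=1}[\|\Gamma^\top u\|+\psi(u)]<0\Big)\\
\le2\Pb\Big(\min_{\|u\|=1}[\|g'\|+g^\top u+\psi(u)]\le0\Big).
\end{multline*}
Here $g^\top u+\psi(u)\ge-\operatorname{dist}(-g,A)$. Gaussian concentration~\cite{ledoux} gives
\[
\Pb(g\in A)\,\Pb(\operatorname{dist}(g,A)\ge z)\le e^{-z^2/4},
\]
and Chebyshev's inequality gives $\Pb(\|g'\|^2\le m/2)\le8/m$. The probability of missing $A$ is therefore at most $16/m+4e^{k-m/8}\le0.1$.

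Markov's inequality also gives $\|\Gamma\|/\sqrt d\le\sqrt{10m}$ with probability at least $0.9$. If this bound fails, the protocol stops at once. Thus, with probability at least $0.8$, the functions $G_i$ are $\sqrt{10m}$-Lipschitz and their average is at most $\tau$ somewhere in the unit ball. Lemma~\ref{lem:cut} proves (a).

(b) One client minimizes its own $G_i$ over the unit ball and uploads the minimizer with error at most $\varepsilon/\sqrt{10m}$. This takes $Cm\log(m/\varepsilon)$ bits and succeeds on the same event.

(c) Take $N_0=2\lceil\log_2k\rceil$, $L=n=\lfloor ck/\log^2k\rfloor$ and $d=2N_0n$. Put $f_j=\|e_j\|/2$ and $\tau=k^{-2}$. These losses are convex and $1$-Lipschitz, so $\{F\le\tau\}$ contains the cube of side $2\tau/\sqrt d$ centered at $w^\star$. If $\|w^\star\|\le1$, the density of $\mathcal N(0,I_d/d)$ on this cube is at least $(d/2\pi)^{d/2}e^{-2d}$. Hence
\[
k(F,\tau)\le Cd\log k\le k
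\]
for small $c$, and Assumption~\ref{as:volume} holds. On the other hand, (\ref{eq:res}) implies
\[
F(\hat w)\ge\frac1{36N_0^{3/2}n}>2k^{-2}\ge\tau+\varepsilon .
\]
Therefore $B_{\rm vol}\ge cn^{2-4/N_0}\ge ck^2/\log^4k$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{gu} Y. Gu, R. Jin, Z. Zhang, and H. Dai, ``Gradient compression may hurt generalization: A remedy by synthetic data guided sharpness aware minimization,'' arXiv:2602.11584, 2026.
\bibitem{foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' \emph{ICLR}, 2021.
\bibitem{tl} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\bibitem{ka} J. H. Korhonen and D. Alistarh, ``Towards tight communication lower bounds for distributed optimisation,'' \emph{NeurIPS}, 2021.
\bibitem{vww} S. Vempala, R. Wang, and D. Woodruff, ``The communication complexity of optimization,'' \emph{SODA}, 2020.
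\bibitem{lt} Z.-Q. Luo and J. N. Tsitsiklis, ``On the communication complexity of distributed algebraic computation,'' \emph{J. ACM}, 1993.
\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{dks} Y. Dagan, G. Kur, and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' \emph{COLT}, 2019.
\bibitem{hhy} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves communication in distributed optimization: When and how much?'' \emph{NeurIPS}, 2023.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' \emph{COLT}, 2020.
\bibitem{hs} S. Hochreiter and J. Schmidhuber, ``Flat minima,'' \emph{Neural Computation}, 1997.
\bibitem{li} C. Li, H. Farkhoor, R. Liu, and J. Yosinski, ``Measuring the intrinsic dimension of objective landscapes,'' \emph{ICLR}, 2018.
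\bibitem{mw} L. Melas-Kyriazi and F. Wang, ``Intrinsic gradient compression for federated learning,'' arXiv:2112.02656, 2021.
\bibitem{larsen} B. W. Larsen, S. Fort, N. Becker, and S. Ganguli, ``How many degrees of freedom do we need to train deep networks: A loss landscape perspective,'' \emph{ICLR}, 2022.
\bibitem{gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{dgn} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, 2014.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' \emph{FOCS}, 2017.
\bibitem{gstw} U. Girish, M. Sinha, A. Tal, and K. Wu, ``Fourier growth of communication protocols for XOR functions,'' \emph{FOCS}, 2023.
\bibitem{gv} W. T. Gowers and E. Viola, ``The communication complexity of interleaved group products,'' \emph{STOC}, 2015.
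\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{nf} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{grunbaum} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, 1960.
\bibitem{toh} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' \emph{COLT}, 2015.
\end{thebibliography}
\end{document}
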